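# A Jacobian Smoothing Method without Corrector Steps Solves Linear Programs in Polynomially Many Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Jacobian smoothing step is a Newton step for a nonsmooth equation in which the matrix is smoothed and the right-hand side is not. Engelke and Kanzow use it as a predictor for linear programs and obtain global convergence from a corrector. We show that the predictor alone suffices. Our method uses the Kanzow–Kleinmichel functions with a parameter $\eta\in(0,1]$, where $\eta=1$ gives the Fischer–Burmeister function, and a step length in closed form. On every solvable linear program it either finds a solution in finitely many steps or converges R-quadratically to a strictly complementary solution. Given an arbitrary guess and a bound $\delta$ on its distance from the solution set, it reaches accuracy $\varepsilon$ in $O(n\log^2(\delta/\varepsilon))$ iterations if $\eta\le1/(12n)$ and the step parameter is chosen according to $\delta/\varepsilon$. To our knowledge, this is the first polynomial bound for a Jacobian smoothing method. For the Fischer–Burmeister function our bound is $2^{O(n)}\log^2(\delta/\varepsilon)$. With a smaller $\eta$ and a modified step length, the polynomial bound extends to semidefinite programs whose optimality conditions are solvable.

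**Key Words.** Linear programs, Jacobian smoothing, polynomial complexity, strict complementarity, semidefinite programs.

## 1 Introduction

We study the pair of linear programs
$$\min c^Tx\ \text{ s.t. }\ Ax=b,\ x\ge0,\qquad\qquad \max b^T\lambda\ \text{ s.t. }\ A^T\lambda+s=c,\ s\ge0,\tag{1}$$
where $A\in\mathbb R^{m\times n}$ has rank $m$. A triple $w=(x,\lambda,s)$ solves both programs exactly when
$$A^T\lambda+s=c,\qquad Ax=b,\qquad x_i\ge0,\ \ s_i\ge0,\ \ x_is_i=0\quad(i=1,\dots,n).\tag{2}$$
Let $\varphi$ be an NCP-function, that is, a function whose zeros are the pairs $(a,b)$ with $a,b\ge0$ and $ab=0$. Then (2) is equivalent to
$$\Phi(w):=\big(A^T\lambda+s-c,\ Ax-b,\ \varphi(x_1,s_1),\dots,\varphi(x_n,s_n)\big)=0.\tag{3}$$
Substituting a smooth approximation $\varphi_\tau$, $\tau>0$, for $\varphi$ gives a mapping $\Phi_\tau$ and two Newton-type systems,
$$\Phi_\tau'(w)\Delta w=-\Phi_\tau(w)\tag{4}$$
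and
$$\Phi_\tau'(w)\Delta w=-\Phi(w).\tag{5}$$
The first aims at a point of the smoothing path $\{\Phi_\tau=0\}$. The second, the *Jacobian smoothing step*, aims directly at a solution. It goes back to Chen, Qi and Sun [2] and was developed further in [9, 5]. The convergence theory in these papers is asymptotic, and its local part requires an isolated solution.

Engelke and Kanzow [4] combine (5), as a predictor, with (4), as a corrector. Their global convergence proof rests on the corrector. They also prove quadratic convergence without uniqueness of the solution. That result is restricted to the minimum function and assumes that the iterates converge to a strictly complementary solution. They ask whether this assumption is superfluous, and they expect the result to extend to the Fischer–Burmeister function. They also report that their predictor is seldom accepted, and they close by proposing to look for a method that accepts it more often.

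Complexity bounds are known for methods built on the smoothed equation. Hotta, Inaba and Yoshise [6] obtain a bound that is polynomial in $1/\varepsilon$. Xu and Burke [17] obtain a polynomial method by keeping the iterates positive. Recently Dai, Diao, Liu and Zhang [3] proved the bound $O(\sqrt n\log(1/\varepsilon))$ for a non-interior method that follows the central path by steps of type (4). They treat symmetric cones of rank $n$ and assume strict feasibility. We know of no polynomial bound for a method based on (5). The difficulty is that (5) has no centering term: its right-hand side vanishes at every solution, however degenerate.

The method in this paper takes a damped step along (5) in every iteration and does nothing else. It has no corrector, line search, neighbourhood test or positivity test. It uses the functions
$$\varphi_\tau(a,b):=a+b-\sqrt{(a+b)^2-2\eta(ab-\tau^2)},\qquad\varphi:=\varphi_0,\qquad0<\eta\le2.\tag{6}$$
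Up to sign and parametrization, $\varphi$ is the NCP-function of Kanzow and Kleinmichel [8]; for its use in Jacobian smoothing see [1]. The values $\eta=2$ and $\eta=1$ give the minimum and Fischer–Burmeister functions, with the smoothings used in [4]. Assuming only that (2) is solvable, we prove the following for $\eta\le1$.

- Let an arbitrary guess be within distance $\delta$ of a solution, and put $T=2\ln(\delta/\varepsilon)$. With a suitable step parameter, accuracy $\varepsilon\le\delta/2$ is reached in at most
$$240\,nT^2\exp\big(\eta\min\{12n,\,T/3\}\big)$$
iterations (Theorem 4.4). This is $O(nT^2)$ for $\eta\le1/(12n)$. No condition number enters.
- Unless the method finds a solution in finitely many steps, the whole sequence of iterates converges R-quadratically to a strictly complementary solution (Theorem 5.3). This covers the Fischer–Burmeister function. For the minimum function, Jacobian smoothing steps need not lead to a strictly complementary limit (Example 5.4).

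In [4], the step (5) is likened to the affine scaling step of interior-point methods. Our bound matches the $O(nL^2)$ bound of Monteiro, Adler and Resende [12] for primal-dual affine scaling from a strictly feasible, well-centered point. As in that paper, the errors are never corrected and their accumulation is bounded instead. A superlinearly convergent infeasible affine scaling method is given in [13]. Methods with centering steps have better worst-case bounds than ours [3, 10].

Section 2 analyzes one step for a single pair of variables, and Section 3 states the method. Complexity is treated in Section 4, local convergence in Section 5, and semidefinite programs in Section 6. Section 7 lists what remains open.

Unmarked norms are Euclidean for vectors and spectral for matrices. Products, quotients and minima of vectors are taken componentwise. A solution of (2) is *strictly complementary* if $x+s>0$. We count iterations in exact arithmetic.

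## 2 Smoothing Functions and Shifted Variables

With $(a,b)\in\mathbb R^2$ and $\tau>0$ we associate the numbers
$$\begin{gathered}\rho:=\sqrt{(a+b)^2-2\eta ab},\qquad\nu:=\sqrt{\rho^2+2\eta\tau^2},\qquad\xi:=-\frac{\varphi_\tau(a,b)}\eta,\\ u:=a+\xi,\qquad v:=b+\xi,\qquad q:=\frac{\nu-\rho}{\eta\tau}>0,\qquad f:=\frac{\eta q^2}2.\end{gathered}\tag{7}$$
Thus $\nu=a+b+\eta\xi$ and $\varphi(a,b)=\eta(q\tau-\xi)$. We call $u,v$ the *shifted variables*. For $\eta=2$ this shift is familiar from Hotta and Yoshise [7]. We also use the quadratic form
$$H(a,b,\xi):=ab+\xi(a+b)+\tfrac\eta2\xi^2,$$
whose gradient at the point described by (7) is $(v,u,\nu)$.

**Lemma 2.1** *The quantities (7) have the following properties.*

*(a) $\nu q=(1+f)\tau$ and $\rho q=(1-f)\tau$. In particular, $0<f\le1$.*

*(b) $H(a,b,\xi)=\tau^2$, $\ uv=\tau^2+(1-\eta/2)\xi^2$, and $\min\{u,v\}\ge q\tau$.*

*(c) $\nabla\varphi_\tau(a,b)=(\eta/\nu)\,(v,u)$.*

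*(d) If $\eta\le1$ and $q\ge0.8$, then $\xi/\tau\ge0.44+(q-0.8)$.*

**Proof.** Part (a) follows from $\nu-\rho=\eta q\tau$ and $\nu+\rho=2\tau/q$. Squaring $\nu=a+b+\eta\xi$ gives the two equations in (b). Since
$$\rho^2=(a+(1-\eta)b)^2+\eta(2-\eta)b^2,\tag{8}$$
we have $\eta v=\nu-(a+(1-\eta)b)\ge\nu-\rho=\eta q\tau$, and likewise for $u$. Part (c) is a direct differentiation.

For (d), the inequality $4ab\le(a+b)^2$ gives $\rho^2\ge(1-\eta/2)(a+b)^2$. Hence
$$\varphi(a,b)=a+b-\rho\le\big((1-\eta/2)^{-1/2}-1\big)\rho\le\eta\big(\tfrac14+\tfrac\eta6\big)\rho.$$
The last inequality holds on $(0,1]$ because it holds at $\eta=1$, and the power series $(1-\eta/2)^{-1/2}=1+\eta/4+\cdots$ has positive coefficients. By (a), $\rho/\tau=1/q-\eta q/2\le1.25-0.4\eta$. The maximum of $(\frac14+\frac\eta6)(1.25-0.4\eta)$ is less than $0.36$. Therefore $\xi/\tau=q-\varphi(a,b)/(\eta\tau)\ge q-0.36$. $\square$

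Suppose that we take a Jacobian smoothing step of length $t$ and multiply $\tau^2$ by $1-t$. The next lemma shows that the shift is then also multiplied by $1-t$, up to an error that is small relative to both shifted variables.

**Lemma 2.2** *Let $(\hat a,\hat b)$ satisfy $\nabla\varphi_\tau(a,b)^T(\hat a-a,\hat b-b)=-\varphi(a,b)$.*

*(a) We have*
$$v\hat a+u\hat b=(1-f)\tau^2.\tag{9}$$
*Consequently $\hat a\hat b\le\tau^2/4$, and $\hat a\hat b=0$ implies $\hat a,\hat b\ge0$.*

*(b) Let $\gamma>0$ and $t\in[0,1)$ satisfy $f+\gamma\le1/3$ and $t|\hat a\hat b|\le\gamma(1-t)\tau^2$. Let a subscript $+$ denote the quantities (7) for*
$$(a_+,b_+):=(1-t)(a,b)+t(\hat a,\hat b),\qquad\tau_+:=\sqrt{1-t}\,\tau.$$
*Then $\xi_+=(1-t)\xi+\kappa q_+\tau_+$ with*
$$-\gamma t\le\kappa\le\frac{(f+\gamma)t}{1+2f_+/3}.$$

**Proof.** (a) Lemma 2.1 gives
$$v(\hat a-a)+u(\hat b-b)=\nu(\xi-q\tau)=\nu\xi-(1+f)\tau^2$$
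and $va+ub+\nu\xi=2H(a,b,\xi)=2\tau^2$. Together these give (9). The remaining claims follow from $4uv\hat a\hat b\le(v\hat a+u\hat b)^2\le\tau^4$, $uv\ge\tau^2$ and $u,v>0$.

(b) Define $\kappa$ by the stated equation and put
$$\theta:=tf-\frac{t^2\hat a\hat b}{(1-t)\tau^2}\in[-\gamma t,(f+\gamma)t].$$
We evaluate $H$ at the point
$$(1-t)(a,b,\xi)+t(\hat a,\hat b,0)=(a_+,b_+,\xi_+-\kappa q_+\tau_+).$$
By (9), the left-hand representation gives
$$(1-t)^2\tau^2+t(1-t)(1-f)\tau^2+t^2\hat a\hat b=(1-\theta)\tau_+^2.$$
By Lemma 2.1, the right-hand representation gives $\big(1-\kappa(1+f_+)+\kappa^2f_+\big)\tau_+^2$. Thus
$$1-\theta=(1-\kappa)(1-\kappa f_+).\tag{10}$$
The hypotheses also hold for all smaller step lengths, so $\theta<1$ and $\kappa\ne1$ for all of them. Since $\kappa$ is continuous in $t$ and vanishes at $t=0$, we have $\kappa<1$. Writing (10) as $\theta=\kappa(1+(1-\kappa)f_+)$ shows that $\kappa$ lies between $0$ and $\theta$. In particular $-\gamma t\le\kappa\le1/3$, and the same equation gives the upper bound. $\square$

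## 3 Jacobian Smoothing Method without Corrector

From now on, $\Phi$ and $\Phi_\tau$ are formed with the functions (6).

**Algorithm 3.1** *(Jacobian Smoothing Method without Corrector)*

*(S.0) (Initialization)*
Choose $\eta\in(0,1]$, $\gamma\in(0,1/75]$, $\varepsilon\ge0$, $\tau_0>0$ and $w^0$ with
$$|\varphi_{\tau_0}(x_i^0,s_i^0)|\le0.44\,\eta\tau_0\qquad(i=1,\dots,n).\tag{11}$$
Set $k:=0$.

*(S.1) (Termination Criterion)*
If $\tau_k\le\varepsilon$: STOP with $w^k$.

*(S.2) (Jacobian Smoothing Step)*
Solve $\Phi'_{\tau_k}(w^k)\Delta w^k=-\Phi(w^k)$, and put
$$\hat w^k:=w^k+\Delta w^k,\qquad\pi_k:=\max_i|\hat x_i^k\hat s_i^k|.$$
If $\pi_k=0$: STOP with $\hat w^k$.

*(S.3) (Update)*
Put
$$t_k:=\frac{\gamma\tau_k^2}{\gamma\tau_k^2+\pi_k},\qquad w^{k+1}:=w^k+t_k\Delta w^k,\qquad\tau_{k+1}:=\sqrt{1-t_k}\,\tau_k.\tag{12}$$
Increase $k$ by one and return to (S.1).

The starting point may violate the linear equations and may have negative components. Any guess $(\bar x,\bar\lambda,\bar s)$ and any $\delta>0$ yield an admissible start:
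$$\begin{gathered}\tau_0:=\delta,\qquad\lambda^0:=\bar\lambda,\\ x_i^0:=\tfrac12\Big(\bar x_i-\bar s_i+\sqrt{(\bar x_i-\bar s_i)^2+4\delta^2}\Big),\qquad s_i^0:=x_i^0-(\bar x_i-\bar s_i).\end{gathered}\tag{13}$$
Indeed, $x_i^0,s_i^0>0$ and $x_i^0s_i^0=\delta^2$, so the left-hand side of (11) is zero.

We write $\xi_i^k,u_i^k,v_i^k,q_i^k,f_i^k$ for the quantities (7) at $(x_i^k,s_i^k,\tau_k)$, and we put $r^k:=(A^T\lambda^k+s^k-c,\ Ax^k-b)$. Although (11) is never tested again, it persists.

**Proposition 3.2** *Algorithm 3.1 is well-defined. If it stops in (S.2), then $\hat w^k$ solves (2). All iterates satisfy*
$$|\xi_i^k|\le0.44\,\tau_k,\qquad q_i^k\le0.8,\qquad f_i^k\le0.32\,\eta,\tag{14}$$
$$r^k=(\tau_k/\tau_0)^2r^0,\qquad\|\min\{x^k,s^k\}\|_\infty\le2\tau_k.\tag{15}$$
*Moreover,*
$$\xi_i^{k+1}=(1-t_k)\xi_i^k+\kappa_i^kq_i^{k+1}\tau_{k+1}\quad\text{with}\quad-\gamma t_k\le\kappa_i^k\le(f_i^k+\gamma)t_k.\tag{16}$$

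**Proof.** A vector $\Delta w$ in the kernel of $\Phi'_{\tau_k}(w^k)$ satisfies $\Delta x^T\Delta s=0$ and $v^k\Delta x+u^k\Delta s=0$. Since $u^k,v^k>0$, this forces $\Delta x=\Delta s=0$, and then $\Delta\lambda=0$. So the system in (S.2) is uniquely solvable. The point $\hat w^k$ satisfies the linear equations in (2). This gives the formula for $r^k$ and, with Lemma 2.2 (a), the claim about termination in (S.2).

For $k=0$, (14) follows from (11) and Lemma 2.1 (d). Suppose that (14) holds for $k$. Then $f_i^k+\gamma\le1/3$, and (12) allows us to apply Lemma 2.2 (b). This proves (16). In the notation of that lemma,
$$\kappa q_+\le t\,\chi(q_+),\qquad\text{where}\quad\chi(q):=\frac{(0.32\eta+1/75)\,q}{1+\eta q^2/3}.$$
The function $\chi$ increases on $[0,0.8]$, and $\chi(0.8)\le0.22$ for all $\eta\le1$. Since $\chi(q)/q$ decreases, we also have $\chi(q)\le0.275q$ for $q\ge0.8$. Using $\sqrt{1-t}\le1-t/2$, we obtain
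$$\frac{\xi_+}{\tau_+}=\sqrt{1-t}\,\frac\xi\tau+\kappa q_+\le0.44+0.275\max\{0,q_+-0.8\}.$$
If $q_+>0.8$, this contradicts Lemma 2.1 (d). Hence $q_+\le0.8$ and $\xi_+/\tau_+\le0.44$. Furthermore, $\xi_+/\tau_+\ge-0.44(1-t/2)-\gamma t\ge-0.44$. This proves (14) for $k+1$.

Finally, $\min\{x_i^k,s_i^k\}=\min\{u_i^k,v_i^k\}-\xi_i^k$ and $0<\min\{u_i^k,v_i^k\}\le(u_i^kv_i^k)^{1/2}\le1.1\tau_k$, which completes (15). $\square$

## 4 Global Convergence and Complexity

In this section and the next, (2) is assumed to be solvable. Fix any solution $w^*$ and define
$$z:=x^*+s^*,\qquad G_k:=\frac{(x^*)^Tv^k+(s^*)^Tu^k}{\tau_k^2},\qquad p_i^k:=\frac{z_iq_i^k}{\tau_k},\qquad T_k:=\ln\frac{\tau_0^2}{\tau_k^2}.$$
Expressions like the numerator of $G_k$ are standard in the analysis of interior-point methods [10, 16]. Here $G_k$ serves as a potential. By Lemma 2.1 (b) and (12),
$$G_k\ge\sum_ip_i^k\ge0,\qquad\sum_{j<k}t_j\le T_k.\tag{17}$$
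The following estimate contains a decrease of $\gamma$ in every iteration, however short the step is. All the terms that may increase the potential carry a factor $t_k$.

**Lemma 4.1** *Each execution of (S.3) gives*
$$G_{k+1}\le G_k-\gamma+nt_k+t_k\sum_i(f_i^k+\gamma)p_i^{k+1}.$$

**Proof.** By (16),
$$u^{k+1}=(1-t_k)u^k+t_k\hat x^k+\tau_{k+1}\kappa^kq^{k+1},$$
and the same formula holds with $v,\hat s$ in place of $u,\hat x$. Both $\hat w^k$ and $w^*$ satisfy the linear equations, so $(\hat x^k-x^*)^T(\hat s^k-s^*)=0$. Equivalently,
$$(x^*)^T\hat s^k+(s^*)^T\hat x^k=(\hat x^k)^T\hat s^k.$$
It follows that
$$G_{k+1}=G_k+\sum_iy_i+\sum_i\kappa_i^kp_i^{k+1},\qquad y_i:=\frac{t_k\hat x_i^k\hat s_i^k}{(1-t_k)\tau_k^2}=\frac{\gamma\hat x_i^k\hat s_i^k}{\pi_k}.\tag{18}$$
We have $y_i\le\gamma$, and $(1-t_k)y_i\le t_k/4$ by Lemma 2.2 (a). Therefore $y_i\le(\gamma+\frac14)t_k\le t_k/2$ for all $i$. Some index $j$ has $|y_j|=\gamma$. For this index either $y_j=-\gamma$ or $y_j=2y_j-\gamma$, and in both cases $y_j\le t_k-\gamma$. Thus $\sum_iy_i\le nt_k-\gamma$, and (16) finishes the proof. $\square$

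The terms $f_i^k$ could make the potential grow exponentially in $T_k$. We show that each index can contribute only a bounded amount to this growth over the entire run.

**Proposition 4.2** *Every iterate $w^K$ satisfies*
$$G_K+\gamma K\le(G_0+nT_K)\exp\big(2\gamma T_K+\eta\min\{12n,\,T_K/3\}\big).\tag{19}$$

**Proof.** The case $K=0$ is clear. Let $K\ge1$, and for $k\le K$ put
$$V_k:=G_k+\gamma k+n\sum_{j=k}^{K-1}t_j,\qquad M_k:=\max_{j\le k}V_j.$$
Then $0<M_0\le G_0+nT_K$ and $M_K\ge G_K+\gamma K$, so it suffices to bound $M_K/M_0$. For $k<K$ let
$$\alpha_k:=\sum_i(f_i^k+\gamma)\frac{p_i^{k+1}}{M_{k+1}}.$$
By (14) and (17), $0\le\alpha_k\le0.32\eta+\gamma\le1/3$. Lemma 4.1 gives $M_{k+1}\le M_k+t_k\alpha_kM_{k+1}$. With Bernoulli's inequality,
$$M_k/M_{k+1}\ge1-\alpha_kt_k\ge(1-t_k)^{\alpha_k}.\tag{20}$$
Hence $\ln(M_K/M_0)\le(0.32\eta+\gamma)T_K$. This proves the bound containing $T_K/3$.

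For the other bound, fix $i$ with $z_i>0$ and put $\omega_k:=z_i/(\tau_kM_k)$. By (12) and (20),
$$\omega_k/\omega_{k+1}\le(1-t_k)^{1/2-1/3}\le1-t_k/6,$$
so $t_k\le6(\omega_{k+1}-\omega_k)/\omega_{k+1}$. For every $k\le K$ we have $q_i^k\le1$ and $\omega_kq_i^k=p_i^k/M_k\le1$. Consequently,
$$q_i^k\le\frac2{1+\omega_k},\qquad\frac{p_i^{k+1}}{M_{k+1}}\le\frac{2\omega_{k+1}}{1+\omega_{k+1}}.$$
Since $f_i^k\le0.4\eta q_i^k$, these estimates give
$$t_kf_i^k\frac{p_i^{k+1}}{M_{k+1}}\le9.6\,\eta\Big(\frac1{1+\omega_k}-\frac1{1+\omega_{k+1}}\Big).$$
The right-hand side telescopes. Indices with $z_i=0$ contribute nothing, so
$$\sum_{k<K}\alpha_kt_k\le\gamma T_K+9.6\,\eta n.$$
Finally, $-\ln(1-y)\le1.25y$ on $[0,1/3]$. The first inequality in (20) therefore yields $\ln(M_K/M_0)\le1.25\gamma T_K+12\eta n$. $\square$

**Corollary 4.3** *If Algorithm 3.1 does not stop, then $\tau_k\to0$.*

**Proof.** Otherwise the right-hand side of (19) would be bounded, while the left-hand side is at least $\gamma K$. $\square$

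We can now prove the main result. By (15), a run that stops in (S.1) satisfies
$$\|\min\{x^k,s^k\}\|_\infty\le2\varepsilon,\qquad\|r^k\|\le(\varepsilon/\tau_0)^2\|r^0\|.$$
This is what we mean by accuracy $\varepsilon$. The notion does not depend on $\eta$.

**Theorem 4.4** *Suppose that $\|\bar x-x^*\|_\infty\le\delta$ and $\|\bar s-s^*\|_\infty\le\delta$ for some solution $w^*$ of (2). Let $0<\varepsilon\le\delta/2$, $T:=2\ln(\delta/\varepsilon)$, $\gamma:=1/(75T)$ and $\eta\in(0,1]$. Then Algorithm 3.1, started from (13), stops after solving at most*
$$240\,nT^2\exp\big(\eta\min\{12n,\,T/3\}\big)$$
*linear systems. In particular, this number is*

*(a) at most $660\,nT^2$ if $\eta\le1/(12n)$ or $\eta\le3/T$;*

*(b) at most $240\,nT^2\min\{e^{12n},(\delta/\varepsilon)^{2/3}\}$ for the Fischer–Burmeister function.*

**Proof.** We have $\xi^0=0$ and $x_i^0s_i^0=\delta^2$, so $G_0=\sum_i(x_i^*/x_i^0+s_i^*/s_i^0)$. If $x_i^*>0$, then $\bar x_i-\bar s_i\ge x_i^*-2\delta$, and (13) gives $x_i^0\ge x_i^*/2$. The same argument applies if $s_i^*>0$. Hence $G_0\le2n$.

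Step (S.2) is executed with index $k$ only if $T_k<T$. Since $T\ge1$, (19) then gives
$$k\le75T\cdot3nT\cdot e^{2/75}\exp\big(\eta\min\{12n,T/3\}\big).$$
As $225e^{2/75}+1\le240$, the assertions follow. $\square$

The bound depends on the error of the guess and not on the size of the solution, so it is also a warm start result. Conversely, a run that exceeds the bound shows that no solution lies within distance $\delta$ of the guess.

**Remark 4.5** (a) Suppose that the data are integers of total encoding length $L\ge n$. By standard estimates (see [16]), there is a strictly complementary solution with $2^{-O(L)}\le z_i\le2^{O(L)}$ for all $i$. If $x_i^*>0$ and $G_k\tau_k<z_i$, then $v_i^k<\tau_k<u_i^k$, that is, $x_i^k>s_i^k$. The case $s_i^*>0$ is symmetric. Take the guess $0$, $\delta=2^{O(L)}$, $\eta=1/(12n)$ and a sufficiently small $\varepsilon=2^{-O(L)}$. By (19), $G_k\tau_k<\min_iz_i$ once $\tau_k\le\varepsilon$. Within $O(nL^2)$ iterations the method therefore either finds a solution or identifies the optimal partition.

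(b) Sections 3 and 4 apply to every solvable monotone linear complementarity problem, and hence to convex quadratic programs. Monotonicity replaces the orthogonality relations in the proofs by inequalities, and (18) holds with $\le$.

## 5 Local Convergence

Let $\varepsilon=0$, let the other choices in (S.0) be arbitrary, and suppose that Algorithm 3.1 does not stop. By the Goldman–Tucker theorem [16], a solvable system (2) has a strictly complementary solution. We take this solution as $w^*$ and put $\mathcal B:=\{i\mid x_i^*>0\}$ and $\mathcal N:=\{i\mid s_i^*>0\}$. In this section, implied constants may depend on everything except $k$.

Define
$$\ell_i^k:=\begin{cases}v_i^k,&i\in\mathcal B,\\ u_i^k,&i\in\mathcal N,\end{cases}\qquad\qquad\sigma_k:=\tau_k^2+\|\ell^k\|+\|\xi^k\|.$$
Dividing (16) by $\tau_{k+1}^2$ and using $q_i^{k+1}\tau_{k+1}\le\ell_i^{k+1}$, we obtain
$$\frac{|\xi_i^k|}{\tau_k^2}\le\frac{|\xi_i^0|}{\tau_0^2}+\sum_{j<k}t_j\frac{\ell_i^{j+1}}{\tau_{j+1}^2}.\tag{21}$$

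**Lemma 5.1** *We have $k=O(\tau_k^{-1/10})$ and $\sigma_k=O(\tau_k^{19/10})$.*

**Proof.** By (19), $G_k+\gamma k=O((1+T_k)\tau_k^{-4\gamma})$, and $4\gamma<1/10$. This gives the first claim. Moreover, $\ell_i^k\le G_k\tau_k^2/z_i$. With (17) and (21) we get $\sigma_k=O((1+T_k)^2\tau_k^{2-4\gamma})$, which gives the second. $\square$

As in [15, 4], we estimate the direction by comparison with a nearby point. We also use Stewart's theorem [14]: for a fixed $A$ of full row rank, the matrices
$$\Pi_D:=A^T(ADA^T)^{-1}AD$$
are uniformly bounded over all positive definite diagonal matrices $D$.

**Lemma 5.2** *We have $\|\Delta w^k\|=O\big((1+\|w^k\|)\sigma_k^2/\tau_k^2\big)$.*

**Proof.** We omit the index $k$. Let $\tilde w$ be the projection of $w$ onto the nonempty affine set given by the linear equations in (2) together with $x_{\mathcal N}=0$ and $s_{\mathcal B}=0$. The point $w$ violates these equations by $O(\sigma)$, so $\|\tilde w-w\|=O(\sigma)$.

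Since $f_i\tau^2\le(q_i\tau)^2\le\ell_i^2$, equation (9) and Lemma 2.1 (b) give
$$v_i\hat x_i+u_i\hat s_i-u_iv_i=-f_i\tau^2-(1-\eta/2)\xi_i^2=O(\sigma^2).\tag{22}$$
Put $h:=v(\hat x-\tilde x)+u(\hat s-\tilde s)$. For $i\in\mathcal B$, (22) yields $h_i=v_i(u_i-\tilde x_i)+O(\sigma^2)=O(\sigma^2)$. The same bound holds for $i\in\mathcal N$ by symmetry.

The vector $\hat x-\tilde x$ lies in the kernel of $A$, and $\hat s-\tilde s$ lies in the range of $A^T$. With $D:=\operatorname{diag}(u/v)$ it follows that
$$\hat s-\tilde s=\Pi_D(h/u),\qquad\hat x-\tilde x=(I-\Pi_D^T)(h/v).$$
Because $u_iv_i\ge\tau^2$, both $1/u_i$ and $1/v_i$ are $O((1+\|w\|)/\tau^2)$. Stewart's theorem and the full rank of $A$ now bound $\|\hat w-\tilde w\|$ as required. Since $\sigma\le\sigma^2/\tau^2$, the lemma follows. $\square$

**Theorem 5.3** *Let (2) be solvable, and suppose that Algorithm 3.1 with $\varepsilon=0$ does not stop. Then $\{w^k\}$ converges to a strictly complementary solution $w^\infty$ of (2), and*
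$$\|w^k-w^\infty\|=O(\tau_k),\qquad t_k\to1,\qquad\tau_{k+1}=O\big(\tau_k^2\ln\ln(1/\tau_k)\big).$$
*Moreover, $\tau_k\le\vartheta^{2^k}$ for some $\vartheta\in(0,1)$ and all large $k$, so the convergence is R-quadratic.*

**Proof.** *Step 1: convergence.* Lemmas 5.1 and 5.2 give $\|\Delta w^k\|=O(\tau_k(1+\|w^k\|))$. By (12), $t_k\tau_k\le2(\tau_k-\tau_{k+1})$, and therefore $\sum_{j\ge k}t_j\tau_j\le2\tau_k$. Since
$$1+\|w^{k+1}\|\le\big(1+O(t_k\tau_k)\big)(1+\|w^k\|),$$
the iterates are bounded. Hence $\|\Delta w^k\|=O(\tau_k)$, and $w^k$ converges to a point $w^\infty$ with $\|w^k-w^\infty\|=O(\tau_k)$. By (15) and Corollary 4.3, $w^\infty$ solves (2).

*Step 2: strict complementarity.* For $i\in\mathcal B$, Lemma 5.1 gives $u_i^k\ge\tau_k^2/v_i^k\ge c_0\tau_k^{1/10}$ with a constant $c_0>0$. Thus $x_i^\infty\ge c_0\tau_k^{1/10}-O(\tau_k)$, which is positive for large $k$. In the same way, $s_i^\infty>0$ for $i\in\mathcal N$.

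*Step 3: the rate.* Step 2 and $u_i^kv_i^k\le2\tau_k^2$ imply $\|\ell^k\|=O(\tau_k^2)$. Then (21) gives $\sigma_k=O(k\tau_k^2)$, and Lemma 5.2 gives $\|\Delta w^k\|=O(k^2\tau_k^2)$. For $i\in\mathcal B$, (22) now shows that
$$u_i^k\hat s_i^k=v_i^k(\xi_i^k-\Delta x_i^k)+O(\sigma_k^2)=O(k^2\tau_k^4).$$
Since $\hat x_i^k/u_i^k\to1$, the same bound holds for $\hat x_i^k\hat s_i^k$. The indices in $\mathcal N$ are treated symmetrically, so $\pi_k=O(k^2\tau_k^4)$.

By (12), $\tau_{k+1}^2\le\pi_k/\gamma$. Hence $\tau_{k+1}\le Ck\tau_k^2$ for some $C\ge1$ and all large $k$. The numbers $a_k:=2Ck\tau_k$ tend to zero by Lemma 5.1 and eventually satisfy $a_{k+1}\le a_k^2$. This gives $\tau_k\le\vartheta^{2^k}$ and $k=O(\ln\ln(1/\tau_k))$. Finally, $1-t_k=\tau_{k+1}^2/\tau_k^2\to0$. $\square$

Thus, for our method, the analogue of Assumption 5.1 (e) in [4] holds automatically. The choice of NCP-function matters here.

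**Example 5.4** Let $A=(1,-1)$, $b=0$ and $c=0$. The solutions of (2) are $x=(\alpha,\alpha)$, $\lambda=0$, $s=0$ with $\alpha\ge0$. All but the origin are strictly complementary. Start from $x^0=s^0=(\delta,\delta)$ and $\lambda^0=0$, and use the minimum function, $\eta=2$. At every multiple of $w^0$ we have $\rho=0$ and $f=1$, so (9) gives $\hat w=0$. For all choices of smoothing parameters and step lengths, Jacobian smoothing steps therefore stay on the line spanned by $w^0$. The only solution on this line is the origin.

## 6 Semidefinite Programs

Let $\mathcal A$ be a surjective linear map from the symmetric $n\times n$ matrices to $\mathbb R^m$. The counterpart of (2) is
$$\mathcal A^*(\lambda)+S=C,\qquad\mathcal A(X)=b,\qquad X\succeq0,\quad S\succeq0,\quad XS=0.\tag{23}$$
We write $X\circ S:=(XS+SX)/2$, $\langle X,S\rangle:=\operatorname{tr}(XS)$, and $\|\cdot\|_F$ for the Frobenius norm. The mappings $\Phi_\tau$ and $\Phi=\Phi_0$ are now formed with
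$$\varphi_\tau(X,S):=X+S-\big((X+S)^2-2\eta(X\circ S-\tau^2I)\big)^{1/2}.$$
We start Algorithm 3.1 from $X^0=S^0=\delta I$, $\lambda^0=0$, $\tau_0=\delta$, and replace the definition of $\pi_k$ by
$$\pi_k:=2n\tau_k^2-\langle\hat X^k,\hat S^k\rangle.\tag{24}$$

Define matrices $\rho,\nu,\Xi,U,V$ as in (7), with $\circ$ as the product, and put $F:=(\nu-\rho)^2/(2\eta\tau^2)$. The matrices $\rho$ and $\nu$ commute. Identity (8) and the operator monotonicity of the square root give $U,V\succeq(\nu-\rho)/\eta\succ0$.

The identity $H(X,S,\Xi)=\tau^2I$ is quadratic and remains valid. Differentiating it shows that the last block of (5) is equivalent to
$$V\circ\Delta X+U\circ\Delta S=-\nu\circ\varphi_0(X,S)/\eta=\nu\circ\Xi-\tau^2(I+F).$$
As in Section 2, we obtain
$$U\circ V=\tau^2I+(1-\eta/2)\Xi^2,\qquad V\circ\hat X+U\circ\hat S=\tau^2(I-F).\tag{25}$$
After a step of length $t$, put $D:=\Xi_+-(1-t)\Xi$. Expanding $H(X_+,S_+,\Xi_+)=\tau_+^2I$ gives
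$$\big((1-t)\nu+t(\hat X+\hat S)\big)\circ D+\tfrac\eta2D^2=t\tau_+^2F-t^2\hat X\circ\hat S.\tag{26}$$
We estimate $D$ in scaled norms, in the spirit of [11].

**Lemma 6.1** *Let $\gamma\le10^{-3}$, $\eta\le\gamma/\sqrt n$ and $\|\Xi\|_F\le\tau/100$. Then system (5) is uniquely solvable, $\pi\ge n\tau^2$, and the step (12) satisfies*
$$D\preceq5\gamma tU,\qquad D\preceq5\gamma tV,\qquad\|\Xi_+\|_F\le\tau_+/100.$$
*Furthermore, $\|X-\mathcal P(X-S)\|\le2\tau$, where $\mathcal P$ is the projection onto the positive semidefinite cone.*

**Proof.** By homogeneity we may assume that $\tau=1$.

*Step 1: a commuting reference pair.* Put
$$Z:=X-S,\qquad\bar U:=\tfrac12\big(Z+(Z^2+4I)^{1/2}\big),\qquad\bar V:=\bar U-Z=\bar U^{-1}.$$
Let $P:=U-\bar U=V-\bar V$ and $W:=U+\bar V=V+\bar U$. By (25), $W\circ P=(1-\eta/2)\Xi^2$. Since $W\succ0$, the inverse of the Lyapunov map $Y\mapsto W\circ Y$ preserves the semidefinite order. Hence $0\preceq P\preceq10^{-4}W^{-1}$. As $W$ dominates $\bar U$ and $\bar V$, and therefore also $I$, we get
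$$0\preceq P\preceq10^{-4}\bar U,\qquad P\preceq10^{-4}\bar V,\qquad\|P\|\le10^{-4}.\tag{27}$$
The last assertion of the lemma follows from $X=\bar U+P-\Xi$ and $\|\bar U-\mathcal P(Z)\|\le1$.

Moreover, $\nu=\bar U+\bar V+R$, where $R:=2P-(2-\eta)\Xi$ and $\|R\|\le0.03$. Thus $\nu\succeq1.97I$ and $0\preceq F=2\eta(\nu+\rho)^{-2}\preceq\eta I$. In particular, $\|F\|_F\le\gamma$.

*Step 2: scaled norms.* Work in an orthonormal basis in which $\bar U=\operatorname{diag}(\mu_1,\dots,\mu_n)$. For symmetric $Y$ define
$$Y^\flat:=\bar U^{-1/2}Y\bar U^{-1/2},\qquad Y^\sharp:=\bar U^{1/2}Y\bar U^{1/2},\qquad[Y]_{ij}:=\frac{2\sqrt{\mu_i\mu_j}}{\mu_i+\mu_j}Y_{ij}.$$
Then $\|[Y]\|_F\le\|Y\|_F$, and
$$[\bar V\circ Y]=Y^\flat,\qquad[\bar U\circ Y]=Y^\sharp,\qquad\|[Y_1\circ Y_2]\|_F\le\sqrt2\,\|Y_1^\flat Y_2^\sharp\|_F.\tag{28}$$
For the inequality, put $M:=Y_1^\flat Y_2^\sharp$. Then $[Y_1\circ Y_2]_{ij}$ is the convex combination $(\mu_iM_{ij}+\mu_jM_{ji})/(\mu_i+\mu_j)$, and convexity of the square gives the bound.

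Let $\zeta^2:=\|\hat X^\flat\|_F^2+\|\hat S^\sharp\|_F^2$. Apply $[\,\cdot\,]$ to the second equation in (25). By (27) and (28),
$$\|\hat X^\flat+\hat S^\sharp\|_F\le\sqrt n+2\cdot10^{-4}\zeta.$$
Since $2\langle\hat X,\hat S\rangle=\|\hat X^\flat+\hat S^\sharp\|_F^2-\zeta^2$, it follows that $\langle\hat X,\hat S\rangle\le n-\zeta^2/4$.

For an element of the kernel of $\Phi'_\tau$, the same estimate holds without the term $n$, while $\langle\Delta X,\Delta S\rangle=0$. So the kernel is trivial. For the actual step we obtain $\pi\ge n+\zeta^2/4$, and hence
$$t\le\gamma,\qquad t\zeta^2\le4\gamma,\qquad t\zeta\le2\gamma.$$

*Step 3: the error.* Put $d:=\|D^\flat+D^\sharp\|_F$. An entrywise comparison shows that $\|D^\flat\|_F$, $\|D^\sharp\|_F$ and $2\|D\|_F$ are at most $d$. Applying $[\,\cdot\,]$ to (26) and using (28), we get
$$(1-t)d\le0.015d+2t\zeta d+d^2+\gamma t+t^2\zeta^2/\sqrt2.$$
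Therefore $0.98d\le d^2+4\gamma t$. This inequality also holds for all smaller step lengths, and it excludes $d=0.1$. Since $d$ is continuous in $t$ and vanishes at $t=0$, we have $d<0.1$, and so $d\le5\gamma t$.

Consequently $D\preceq5\gamma t\bar U\preceq5\gamma tU$, and likewise for $V$. Finally,
$$\frac{\|\Xi_+\|_F}{\tau_+}\le\frac{1-t/2}{100}+3\gamma t\le\frac1{100}.\qquad\square$$

**Theorem 6.2** *Suppose that (23) has a solution with $X^*+S^*\preceq\delta I$. Let $0<\varepsilon\le\delta/2$, $T:=2\ln(\delta/\varepsilon)$, $\gamma:=10^{-3}/T$ and $0<\eta\le\gamma/\sqrt n$. Then the method with (24) stops after $O(nT^2)$ iterations, with an absolute implied constant. At termination, $\|X-\mathcal P(X-S)\|\le2\varepsilon$, and the residual of the linear equations is at most $(\varepsilon/\delta)^2$ times its initial value.*

**Proof.** Since $\Xi^0=0$, Lemma 6.1 applies in every iteration and gives the claim on $X-\mathcal P(X-S)$. The linear residual behaves as in (15). Put
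$$G_k:=\frac{\langle X^*,V^k\rangle+\langle S^*,U^k\rangle}{\tau_k^2}\ge0,\qquad\hat t_k:=\frac{t_k}{1-t_k}=\frac{\gamma\tau_k^2}{\pi_k}\le2t_k.$$
Then $G_0\le n$. The computation leading to (18), together with (24) and Lemma 6.1, gives
$$G_{k+1}=G_k+\hat t_k\frac{\langle\hat X^k,\hat S^k\rangle}{\tau_k^2}+\frac{\langle X^*+S^*,D\rangle}{\tau_{k+1}^2}\le(1+5\gamma\hat t_k)G_k+2n\hat t_k-\gamma.$$
By induction, $G_k+\gamma k\le(n+4nT_k)e^{10\gamma T_k}$. Hence $k\le5000e^{0.01}nT^2$ as long as $T_k<T$. $\square$

## 7 Concluding Remarks

The Jacobian smoothing step, which serves in [4] to accelerate the final iterations, can carry the whole solution process. With one linear system per iteration and any fixed $\eta\le1$, it converges on every solvable linear program, without strict feasibility or uniqueness of the solution. For small $\eta$ it also gives a polynomial iteration bound.

Our results concern Algorithm 3.1 above. They do not settle the questions of [4] for the predictor-corrector method stated there. For the Fischer–Burmeister function itself our bound is not polynomial, and we do not know whether the exponential factor in Theorem 4.4 is necessary. Theorem 5.3 misses Q-quadratic convergence of $\tau_k$ by a factor $\ln\ln(1/\tau_k)$. Finally, the constants in the step length were chosen for the proofs, and we have not tested the method numerically.
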